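# Boundary Observability of a Degenerate Wave Equation in a Box, Including the Critical Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the wave equation with coefficient matrix $\operatorname{diag}(1,\dots,1,x_d^\alpha)$, $0\le\alpha<2$, in a box of dimension $d\ge2$ with one face on $\{x_d=0\}$. The observation set $\Gamma$ is a union of faces or, when $d=2$, any finite union of boundary segments. On the degenerate face the observation is measured in a Sobolev norm in time whose order depends on $\alpha$. We prove that observability holds in time $T$ if and only if every reflected ray meets $\overline\Gamma$ during the closed interval $[0,T]$. In particular, the minimal time is attained whenever it is finite. For the three nondegenerate sides of $(-1,1)\times(0,1)$ the condition is $T\ge2\sqrt{1+4/(2-\alpha)^2}$, which corrects and sharpens a theorem of Yang and Zhou.

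## 1 Introduction

Exact boundary controllability of a wave equation is dual to an observability inequality [17]. Multipliers give this inequality with explicit constants for special regions [15]. For smooth coefficients and boundaries, it holds under the geometric control condition of Bardos, Lebeau and Rauch [2], and it fails when some ray stays away from the region [2, 19]. These results do not decide the cases in which a ray reaches the region only at its edge, or only at the times $0$ and $T$. Burq and Gérard [3] treated grazing rays of a related kind, for stabilization by polygonal dampings on the two-dimensional torus.

One-dimensional degenerate waves were studied with Bessel functions in [9] and with multipliers in [1]. In higher dimensions, boundary observability has been studied for inverse-square boundary potentials [8, 14, 21] and for gas giant metrics [7]. Wei [21] finds the threshold time for an inverse-square potential in the ball and leaves the critical time open. For the matrix $\operatorname{diag}(1,x_2^\alpha)$, Yang and Zhong [23] obtain a large-time estimate with an interior remainder. For the isotropic matrix $x_2^\alpha I$, exact controllability from the nondegenerate sides fails in the weighted control space of [22].

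The closest work is that of Yang and Zhou [24]. They take $\operatorname{diag}(1,x_2^\alpha)$, $0<\alpha<1$, on $(-1,1)\times(0,1)$ and observe the three nondegenerate sides. Their Theorem 4.2 asserts observability for $T>2\sqrt2/(2-\alpha)$. Its proof bounds a difference $X(T)-X(0)$ by the bound obtained for a single value $X(t)$. With the missing factor $2$ restored, the argument gives $T>4\sqrt2/(2-\alpha)$. We show that the exact condition is
$$T\ge 2\sqrt{1+\frac{4}{(2-\alpha)^2}} .$$
This number lies strictly between the two thresholds. Thus the printed statement is false for some $T$, and the repaired one is not sharp.

This is a special case of a characterization of the observable pairs $(\Gamma,T)$. Let $d\ge2$, $\alpha\in[0,2)$ and
$$\Omega=\Omega'\times(0,1),\qquad \Omega'=\prod_{i<d}(0,L_i),\qquad A=\operatorname{diag}(1,\dots,1,x_d^\alpha).$$
Faces of $\Omega$ are taken relatively open, and $\Gamma_0$ is the face $x_d=0$. We study
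$$\begin{cases}\partial_{tt}y-\operatorname{div}(A\nabla y)=0&\text{in }\Omega\times(0,T),\\ y=0&\text{on }(\partial\Omega\setminus\Gamma_0)\times(0,T),\\ y=0\ \ (\alpha<1),\qquad x_d^\alpha\partial_{x_d}y=0\ \ (\alpha\ge1)&\text{on }\Gamma_0\times(0,T),\end{cases}\tag{1.1}$$
with conserved energy $E=\frac12\int_\Omega(|\partial_ty|^2+A\nabla y\cdot\nabla\bar y)\,dx$. Put
$$L=L_d=\frac2{2-\alpha},\qquad \mu=\frac{|1-\alpha|}{2-\alpha},\qquad s=\frac12-\mu .$$
On $\Gamma_0$ let $\gamma y=x_d^\alpha\partial_{x_d}y$ if $\alpha<1$, and $\gamma y=y$ if $\alpha\ge1$. With $\partial_{\nu_A}y=A\nabla y\cdot\nu$, the observation on $\Gamma\subset\partial\Omega$ is
$$\mathcal N(y)^2=\int_0^T\!\!\int_{\Gamma\setminus\Gamma_0}|\partial_{\nu_A}y|^2\,dS\,dt+\|\gamma y\|^2_{H^s(0,T;L^2(\Gamma\cap\Gamma_0))}.$$
Here $H^s(0,T)$ is the space of restrictions of $H^s(\mathbb R)$, with the quotient norm. The observability inequality is
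$$E\le C\,\mathcal N(y)^2\quad\text{for all finite energy solutions of (1.1).}\tag{1.2}$$
Throughout the paper we assume:

**(H)** $\Gamma$ is a union of faces, or $d=2$ and $\Gamma$ is a finite union of open segments of the sides.

The coordinates $z=(x',L(1-x_d^{1/L}))$ identify $\Omega$ with $\prod_{i\le d}(0,L_i)$ and turn the principal part of (1.1) into $\partial_{tt}-\Delta_z$. A *ray* is a unit speed billiard trajectory in this box. We prove that (1.2) is equivalent to:

**(G)** every ray meets $\overline\Gamma$ at some time $t\in[0,T]$.

To our knowledge, the inclusion of the critical time is new even for $\alpha=0$.

The proof follows the compactness–uniqueness scheme of [2]. We rescale an almost invisible sequence of solutions on the wave packet scale of Córdoba and Fefferman [6]. The centre of the rescaling is selected by averaging, in the manner of Kovrijkine's good intervals [16]. The limit is a nonzero solution of a Schrödinger equation. Condition (G) forces it to vanish on half-spaces at two different times, which is impossible. The idea of resolving a borderline ray at a finer scale is also central to [3].

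Section 2 collects the spectral facts and the trace estimates. Section 3 constructs the Schrödinger limit. Section 4 contains the main results, Theorem 4.7 and Corollary 4.8, together with an explicit inequality above the critical time, Theorem 4.1.

## 2 Preliminary

### 2.1 Solution spaces and spectrum

Let $w=x_d^\alpha$, and let $H_0^1(\Omega;w)$ be the closure of $C_0^\infty(\Omega)$ for the norm $\big(\int|u|^2+A\nabla u\cdot\nabla\bar u\big)^{1/2}$. Equation (1.1) means $\partial_{tt}y+\mathcal Ay=0$, where $\mathcal A$ is the self-adjoint operator of the form $\int A\nabla u\cdot\nabla\bar u$ on this space. Finite energy solutions have data in $H_0^1(\Omega;w)\times L^2(\Omega)$.

Let $L\rho_k$ be the $k$th positive zero of the Bessel function $J_\mu$. The operator $-\partial_{x_d}(x_d^\alpha\partial_{x_d})$ has the eigenvalues $\rho_k^2$ and the orthonormal eigenbasis
$$\Phi_k(x_d)=-\frac{\sqrt{2/L}}{J_\mu'(L\rho_k)}\,x_d^{(1-\alpha)/2}J_\mu\big(L\rho_kx_d^{1/L}\big);\tag{2.1}$$
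see [9] for $\alpha<1$ and [4, 5] for $\alpha\ge1$. The functions $\phi_k(z_d)=x_d^{\alpha/4}\Phi_k(x_d)$ form an orthonormal basis of $L^2(0,L)$. Set $\beta=\mu/2-1/4$.

**Lemma 2.1.** *As $k\to\infty$:*

1. *$\rho_k=\frac\pi L(k+\beta)+O(1/k)$.*
2. *$\Phi_k'(1)=-\sqrt{2/L}\,\rho_k$, and $\gamma\Phi_k=c(-1)^k\rho_k^{1-s}(1+o(1))$ with $c\ne0$.*
3. *$\phi_k-\sqrt{2/L}\sin(\rho_kz_d)$ is $O(1/k)$ uniformly on $[0,L-\delta]$ for each $\delta>0$, and tends to $0$ in $L^2(0,L)$.*

*Proof.* The first statement is McMahon's formula [20]. The second follows from (2.1), from $J_\mu(r)\sim c_\mu r^\mu$ at $0$, and from $J_\mu'(L\rho_k)\sim(-1)^k\sqrt{2/(\pi L\rho_k)}$. For the third, note that
$$-\phi_k''+\frac{\mu^2-1/4}{(L-z_d)^2}\phi_k=\rho_k^2\phi_k,\qquad\phi_k(0)=0,\qquad\phi_k'(0)=\sqrt{2/L}\,\rho_k .$$
Variation of constants and Gronwall's lemma give the uniform estimate. Since $\|\phi_k\|=1$, that estimate implies $\int_{L-\delta}^L\phi_k^2\to\delta/L$, and the $L^2$ convergence follows. ∎

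### 2.2 Rays

Let $\Pi:\mathbb R^d\to\prod[0,L_i]$ be the map that is the identity on the box and is even and $2L_i$-periodic in each $z_i$. The rays, including those through edges and corners, are the curves $\Pi(p+t\theta)$ with $|\theta|=1$. Put $\widetilde\Gamma=\Pi^{-1}(\overline\Gamma)$, and let $T(\Gamma)\in(0,\infty]$ be the supremum of the lengths of closed segments disjoint from $\widetilde\Gamma$. Every such segment can be prolonged. Hence
$$\text{(G)}\iff T\ge T(\Gamma).$$

Suppose $\Gamma$ is a union of faces. Let $r_i=1,2,\infty$ according as $\Gamma$ contains two, one or none of the faces perpendicular to $e_i$. The components of $\mathbb R^d\setminus\widetilde\Gamma$ are boxes with sides $r_iL_i$, so
$$T(\Gamma)=\Big(\sum_{i\le d}r_i^2L_i^2\Big)^{1/2}.\tag{2.2}$$

A *grid hyperplane* is a set $\ell=\{z_i=lL_i\}$ with $l\in\mathbb Z$. It is *horizontal* if $i=d$ and *lateral* otherwise. The map $\Pi$ sends it onto the closure of a face $\Gamma_\ell$. We put $s_\ell=s$ if $\Gamma_\ell=\Gamma_0$, and $s_\ell=0$ otherwise. The sets
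$$W_\ell=\ell\cap\Pi^{-1}\big(\overline{\Gamma\cap\Gamma_\ell}\big)$$
have union $\widetilde\Gamma$.

**Remark 2.2.** If $\Gamma$ is a union of faces, then $W_\ell$ is empty or equal to $\ell$. If $d=2$, then $W_\ell$ is a locally finite union of nondegenerate closed intervals, and it is symmetric about each grid vertex on $\ell$. Therefore a grid vertex is never a boundary point of $W_\ell$ in $\ell$.

### 2.3 Weak solution and traces

Let $\Lambda_+$ be the set of vectors $\xi=(\pi n_1/L_1,\dots,\pi n_{d-1}/L_{d-1},\rho_k)$ with $n_i,k\ge1$. Let $\Lambda$ be obtained from it by all changes of sign of the coordinates. In sums over $\xi$, the index $k$ is defined by $|\xi_d|=\rho_k$. The finite energy solutions are
$$y=\sum_\pm\sum_{\xi\in\Lambda_+}\frac{a_\xi^\pm}{|\xi|}e^{\mp it|\xi|}\,\Phi_k(x_d)\prod_{i<d}\sqrt{2/L_i}\,\sin(\xi_ix_i),\qquad E=\|a\|^2:=\sum_\pm\sum_{\Lambda_+}|a_\xi^\pm|^2.\tag{2.3}$$
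We extend $a^\pm$ to $\Lambda$ so that it is odd in each coordinate.

We use two classical inequalities for distinct real numbers $\omega_k$, with $\delta_k=\inf_{l\ne k}|\omega_k-\omega_l|$, and a bounded interval $J$. The Montgomery–Vaughan inequality [18] is
$$\int_J\Big|\sum c_ke^{i\omega_kt}\Big|^2dt\le\sum\Big(|J|+\frac{3\pi}{\delta_k}\Big)|c_k|^2.\tag{2.4}$$
Ingham's inequality [13] says that the left side is at least $c(\delta,|J|)\sum|c_k|^2$, with $c(\delta,|J|)>0$, if all $\delta_k\ge\delta$ and $|J|>2\pi/\delta$.

For a grid hyperplane $\ell$, a unit normal $n$ of $\ell$, and coefficients $c=(c_\xi^\pm)_{\xi\in\Lambda}$, define on $\mathbb R\times\ell$
$$\mathcal T_{\ell,n}c\,(t,z)=\sum_\pm\sum_{\xi\cdot n>0}\frac{(\xi\cdot n)^{1-s_\ell}}{|\xi|}\,c_\xi^\pm\,e^{i(z\cdot\xi\mp t|\xi|)} .$$

**Lemma 2.3.** *Let $B\subset\mathbb R\times\ell$ be bounded. With one constant for all translates of $B$,*
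$$\|\mathcal T_{\ell,n}c\|^2_{L^2(B)}\le C\sum_{\pm,\xi}|\xi|^{-2s_\ell}|c_\xi^\pm|^2.\tag{2.5}$$
*Moreover, $\|\mathcal T_{\ell,n}c\|_{H^{s_\ell}(0,T;L^2(I))}\le C\|c\|_{\ell^2}$ for bounded $I\subset\ell$.*

*Proof.* The tangential parts $\eta$ of the vectors $\xi$ lie in a product of uniformly separated sets. By (2.4) in the tangential variables, it suffices to treat one $\eta$ and one sign, with a uniform constant.

The normal frequencies $\lambda=\xi\cdot n>0$ are uniformly separated. For $\lambda'\ne\lambda$, the numbers $\omega=(\lambda^2+|\eta|^2)^{1/2}$ satisfy
$$|\omega-\omega'|=|\lambda-\lambda'|\frac{\lambda+\lambda'}{\omega+\omega'}\ge|\lambda-\lambda'|\frac{\lambda}{2\omega}.$$
The inequality is clear for $\lambda'<\lambda$. For $\lambda'>\lambda$ it follows from $\lambda'/\omega'\ge\lambda/\omega$. Thus (2.4) gives
$$\int_J\Big|\sum_\lambda b_\lambda e^{\mp i\omega t}\Big|^2dt\le C_{|J|}\sum_\lambda\frac\omega\lambda|b_\lambda|^2.\tag{2.6}$$
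Since $s_\ell\le\frac12$, we have $\lambda^{1-2s_\ell}/\omega\le\omega^{-2s_\ell}$, and (2.5) follows.

By (2.5), the norm of $\langle t\rangle^{-2}\langle D_t\rangle^{s_\ell}\mathcal T_{\ell,n}c$ in $L^2(\mathbb R\times I)$ is at most $C\|c\|_{\ell^2}$. For $\chi\in C_0^\infty(\mathbb R)$, the operator $\chi\langle D_t\rangle^{-s_\ell}\langle t\rangle^2$ maps $L^2$ to $H^{s_\ell}$, as one sees by commuting $1+t^2$ to the left. This proves the last assertion. ∎

We now express the observed traces. Let $\ell=\{z_d=lL\}$. By Lemma 2.1, $e^{\pm ilL\rho_k}=(-1)^{lk}e^{\pm i\pi l\beta}(1+o(1))$. So the observed trace on $\Gamma_\ell$, extended oddly and periodically in $z'$, is
$$c_{\ell,n}\,\mathcal T_{\ell,n}\big((1+\epsilon_k)a\big),\qquad c_{\ell,n}\ne0,\quad\epsilon_k\to0,\tag{2.7}$$
where $\epsilon_k$ does not depend on $a$.

On a lateral face perpendicular to $e_i$, let $\sigma$ denote $t$ together with the variables $z_{i'}$, $i'\ne i,d$. It ranges over $\Theta=(0,T)\times\prod_{i'\ne i,d}(0,L_{i'})$. By (2.3), orthogonality and (2.6),
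$$x_d^{\alpha/4}\partial_{x_i}y=\sum_kg_k(\sigma)\phi_k(z_d),\qquad\sum_k\|g_k\|^2_{L^2(\Theta)}\le C\|a\|^2.\tag{2.8}$$
By (H), this face contributes $\int_\Theta\int_J|\sum g_k\phi_k|^2dz_d\,d\sigma$ to $\mathcal N(y)^2$, where $J\subset(0,L)$ is a finite union of intervals.

Consequently $\mathcal N(y)^2\le CE$ for finite sums (2.3). All traces extend by continuity to finite energy solutions.

## 3 High-frequency approximation

This section does not use (G). We consider solutions $y_j$ whose coefficients $a_j$ satisfy
$$\|a_j\|\le1,\qquad a^\pm_{j,\xi}=0\ \text{ for }k\le k_j,\qquad k_j\to\infty,\qquad\mathcal N(y_j)\to0.\tag{3.1}$$

### 3.1 Unfolding

Reflection at the degenerate face produces a phase shift. To account for it, put
$$a^{(m),\pm}_{\xi}=e^{-2\pi im\beta\operatorname{sgn}\xi_d}\,a^\pm_\xi,\qquad m\in\mathbb Z.$$
Fix $\varepsilon\in(0,L/3)$ so small that, on each lateral face, the set $J$ either contains $(L-3\varepsilon,L)$ or is disjoint from it.

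**Lemma 3.1.** *Assume (3.1). For all $\ell,n,m$ and each bounded relatively open set $I\subset W_\ell\cap\{|z_d-2mL|<L+2\varepsilon\}$,*
$$\mathcal T_{\ell,n}a_j^{(m)}\to0\quad\text{in }H^{s_\ell}(0,T;L^2(I)).$$

*Proof. Step 1.* Let $\ell$ be horizontal. Then $\mathcal T_{\ell,n}a_j^{(m)}$ is a constant multiple of $\mathcal T_{\ell,n}a_j$. Since $\|\epsilon_ka_j\|\to0$, the claim follows from (2.7) and Lemma 2.3.

*Step 2.* Let $\ell$ be lateral. By periodicity and oddness, we may assume that $\ell$ contains a face and that $\sigma\in\Theta$. Omitting the index $j$, put
$$g=\sum g_k\phi_k,\qquad G(\sigma,r)=\sum g_k(\sigma)e^{i\pi(k+\beta)r/L}.$$
By the Cauchy–Schwarz inequality, $\sum_{k>k_j}|g_k|/k\to0$ in $L^2(\Theta)$. Lemma 2.1 therefore gives, with errors tending to zero in $L^2$,
$$\begin{aligned}\mathcal T_{\ell,n}a^{(m)}(\sigma,r+2mL)&=c\sum g_k(\sigma)\sin\big(\rho_k(r+2mL)-2\pi m\beta\big)\\&=\frac c{2i}\big(G(\sigma,r)-G(\sigma,-r)\big)+o(1),\qquad|r|\le2L,\end{aligned}\tag{3.2}$$
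and
$$g(\sigma,r)=\frac1{i\sqrt{2L}}\big(G(\sigma,r)-G(\sigma,-r)\big)+o(1),\qquad0\le r\le L-2\varepsilon.\tag{3.3}$$
This proves the claim on the part of $I$ where $|r|\le L-2\varepsilon$. If $J$ is disjoint from $(L-3\varepsilon,L)$, we are done.

*Step 3.* Suppose $J\supset(L-3\varepsilon,L)$. Take an even smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ for $|r|\le L-3\varepsilon$ and to $0$ for $|r|\ge L-2\varepsilon$. We have $\int_\Theta\int_0^L(1-\chi)|g|^2\to0$. Parseval's identity, applied to both $G$ and $g$, and (3.3) yield
$$\int_\Theta\!\int_{-L}^L|G|^2=2L\int_\Theta\!\int_0^L|g|^2=\int_\Theta\!\int_{-L}^L\chi|G|^2-\operatorname{Re}\int_\Theta\!\int_{-L}^L\chi\,G(\sigma,r)\overline{G(\sigma,-r)}+o(1).$$
The Fourier transform of $\chi$ decays rapidly. So the last integral is at most $C\sum_{k,l>k_j}(k+l)^{-2}\|g_k\|\|g_l\|$ in modulus, which tends to zero. Hence $\int_\Theta\int_{-L}^L(1-\chi)|G|^2\to0$.

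The function $|G|$ is $2L$-periodic in $r$. Thus $G\to0$ in $L^2$ on $\Theta\times\{|r\pm L|<2\varepsilon\}$, and (3.2) finishes the proof. ∎

### 3.2 The Schrödinger limit

Let $p_j\to p$, let $\theta_j\to\theta$ be unit vectors, and let $N_j\to\infty$. Call a grid hyperplane $\ell$ *crossed* if it is not parallel to $\theta$ and contains a point $z_\ell=p+t_\ell\theta$ with $t_\ell\in[0,T]$. For large $j$ it then contains a point $z_{\ell,j}=p_j+t_{\ell,j}\theta_j$, and $t_{\ell,j}\to t_\ell$. Along a subsequence, the sets
$$\sqrt{N_j}\,\big([0,T]-t_{\ell,j}\big),\qquad\sqrt{N_j}\,\big(W_\ell-z_{\ell,j}\big)$$
converge to open sets $\mathcal I_\ell\subset\mathbb R$ and $\mathcal J_\ell\subset n^\perp$. This means that compact subsets of the limit eventually lie in the interior of the rescaled set, and that compact sets disjoint from the closure of the limit eventually miss the rescaled set.

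The set $\mathcal I_\ell$ is empty, a half-line or $\mathbb R$, and it is $\mathbb R$ if $0<t_\ell<T$. By Remark 2.2, $\mathcal J_\ell$ is empty or equal to $n^\perp$, except that it can be a half-line when $d=2$ and $z_\ell$ is not a grid vertex. Define
$$O_\ell=\{v-u\theta:\ u\in\mathcal I_\ell,\ v\in\mathcal J_\ell\}\subset\mathbb R^d,\qquad U(t)=e^{it\Delta_\perp/2},$$
where $\Delta_\perp$ is the Laplacian in the directions orthogonal to $\theta$.

**Theorem 3.2.** *Assume (3.1) and $\inf_j\|a_j^+\|>0$. Along a subsequence, there are $p_j,\theta_j,N_j$ as above and a nonzero $F\in\mathcal S'(\mathbb R^d)$ such that*
$$U(t_\ell)F=0\ \text{ in }O_\ell\quad\text{for every crossed hyperplane }\ell.$$

*Proof. Step 1. A local norm.* For a tempered distribution $f$ on a $d$-dimensional Euclidean space, put
$$Z_{p,\zeta,N}f(Y)=e^{-i\zeta\cdot Y/\sqrt N}f\big(p+Y/\sqrt N\big),\qquad\|f\|_*^2=\int\langle Y\rangle^{-2d}\big|\langle D\rangle^{-M}f\big|^2dY,$$
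where $M=4|s|+d+1$. A sequence bounded for $\|\cdot\|_*$ has a subsequence converging in $\mathcal S'$.

Let $\mathfrak m_{\zeta,N}(\xi)=\langle(\xi-\zeta)/\sqrt N\rangle^{-M}$. Then $\langle D\rangle^{-M}Z_{p,\zeta,N}=Z_{p,\zeta,N}\,\mathfrak m_{\zeta,N}(D)$. By Fubini's theorem, for bounded $B$,
$$\int_B\|Z_{p,\zeta,N}f\|_*^2\,dp\le C\sup_q\|\mathfrak m_{\zeta,N}(D)f\|^2_{L^2(B+q)}.\tag{3.4}$$

We also need two integral bounds:
$$\int_{|\zeta|\ge1}\mathfrak m_{\zeta,|\zeta|}(\xi)^2\frac{d\zeta}{|\zeta|^{d/2}}\le C,\qquad\int_1^\infty\!\!\int_{\mathbb R^{d-1}}N^{2s_\ell}\,\mathfrak m_{(-N,\eta),N}(\tau,\eta')^2\,\frac{d\eta\,dN}{N^{d/2}}\le C\langle\tau\rangle^{2s_\ell}.\tag{3.5}$$
Integration in $\eta$ reduces the second integral to
$$C\int_1^\infty N^{2s_\ell-1/2}\big\langle(\tau+N)/\sqrt N\big\rangle^{d-1-2M}dN.$$
The range $\langle\tau\rangle/4\le N\le4\langle\tau\rangle$ contributes $O(\langle\tau\rangle^{2s_\ell})$. Outside it, $|\tau+N|^2/N\ge c(N+\langle\tau\rangle)$, so the contribution is $O(\langle\tau\rangle^{-2|s|})$ by the choice of $M$. The first bound follows in the same way, by comparing $|\zeta|$ with $\langle\xi\rangle$.

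*Step 2. Upper bounds.* Let
$$K=\prod_{i<d}[-L_i,L_i]\times[-L-\varepsilon,L+\varepsilon].$$
For $\varrho=(p,\zeta)\in K\times\{|\zeta|\ge1\}$, write $N=|\zeta|$, $\theta=\zeta/N$ and $d\varrho=N^{-d/2}dp\,d\zeta$. Put
$$f_j(z)=\sum_{\xi\in\Lambda}a^+_{j,\xi}e^{iz\cdot\xi},\qquad F_j^\varrho=Z_{p,\zeta,N}f_j.$$
The set $\Lambda$ is a product of uniformly separated sets. So (2.4), (3.4) and (3.5) give $\int\|F_j^\varrho\|_*^2\,d\varrho\le C$.

Fix an open ball $\mathcal B$ containing the $(T+2)$-neighbourhood of $K$. Consider the finitely many triples $S=(\ell,n,m)$ for which both $\ell$ and the slab $\{|z_d-2mL|<L+2\varepsilon\}$ meet $\mathcal B$. Let $I_S$ be the intersection of this slab, of $\mathcal B$, and of the interior of $W_\ell$ in $\ell$. Put $g_{S,j}=\mathcal T_{\ell,n}a_j^{(m)}$. By Lemma 3.1, there are positive numbers $\delta_j\to0$ and distributions $h_{S,j}$ with
$$h_{S,j}=g_{S,j}\ \text{ in }(0,T)\times I_S,\qquad\|h_{S,j}\|_{H^{s_\ell}(\mathbb R;L^2(\ell))}\le\delta_j.$$

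Suppose that $\theta\cdot n>0$ and that the line $p+t\theta$ meets $\ell$ at a point $z_*$ at a time $t_*\in[-1,T+1]$. For $g$ on $\mathbb R\times\ell$, define
$$Z_\varrho^Sg(u,v)=N^{s_\ell}e^{i\sqrt N(u-\theta\cdot v)}\,g\big(t_*+u/\sqrt N,\ z_*+v/\sqrt N\big),\qquad(u,v)\in\mathbb R\times n^\perp.$$
For all other $\varrho$, put $Z^S_\varrho=0$. In the first case $Z^S_\varrho=N^{s_\ell}Z_{(t_*,z_*),(-N,\eta),N}$, where $\eta$ is the tangential part of $\zeta$.

The map $(p,\zeta)\mapsto(t_*,z_*,N,\eta)$ is injective. It preserves Lebesgue measure, because $dp=(\theta\cdot n)\,dt_*dz_*$ for fixed $\zeta$, and $dN\,d\eta=(\theta\cdot n)\,d\zeta$. Also, $(t_*,z_*)$ stays in a bounded set.

We now apply (3.4), then (2.5) for $g_{S,j}$ or Plancherel's theorem for $h_{S,j}$, and finally (3.5). This gives
$$\int Q_j\,d\varrho\le C,\qquad Q_j(\varrho)=\|F_j^\varrho\|_*^2+\sum_S\Big(\|Z_\varrho^Sg_{S,j}\|_*^2+\delta_j^{-2}\|Z_\varrho^Sh_{S,j}\|_*^2\Big).\tag{3.6}$$

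*Step 3. Choice of the centre.* Take $b\in C_0^\infty(\{|q|<1\})$ equal to $1$ near $0$. The functional $\lambda(F)=(b(D)F)(0)$ is continuous on $\mathcal S'$, and
$$\lambda(F_j^\varrho)=\sum_\xi a^+_{j,\xi}\,b\big((\xi-\zeta)/\sqrt N\big)e^{ip\cdot\xi}.$$
For large $j$, the gaps between the numbers $\pm\rho_k$, $k>k_j$, are at least $\pi/(L+\varepsilon/2)$. Parseval's identity in $p'$ and Ingham's inequality in $p_d$ give
$$\int|\lambda(F_j^\varrho)|^2d\varrho\ge c\sum_\xi|a^+_{j,\xi}|^2\int_{|\zeta|\ge1}\big|b\big((\xi-\zeta)/\sqrt N\big)\big|^2\frac{d\zeta}{N^{d/2}}\ge c'>0.$$
Comparing with (3.6), we find points $\varrho_j=(p_j,N_j\theta_j)$ such that
$$\lambda_j:=\lambda(F_j^{\varrho_j})\ne0,\qquad Q_j(\varrho_j)\le C|\lambda_j|^2.$$
Since $\lambda_j\ne0$, we have $N_j+\sqrt{N_j}\ge\rho_{k_j}$, so $N_j\to\infty$.

Pass to a subsequence along which $p_j\to p$, $\theta_j\to\theta$, the sets $\mathcal I_\ell,\mathcal J_\ell$ exist, and, in $\mathcal S'$,
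$$\lambda_j^{-1}F_j^{\varrho_j}\to F,\qquad\lambda_j^{-1}Z^S_{\varrho_j}g_{S,j}\to G_S,\qquad\lambda_j^{-1}Z^S_{\varrho_j}h_{S,j}\to0.$$
Then $\lambda(F)=1$, so $F\ne0$.

*Step 4. Identification of the traces.* Let $\ell$ be crossed, and choose $n$ with $\theta\cdot n>0$. If $\theta_d=0$, take $m=0$; the last coordinate of $z_\ell$ is then $p_d\in[-L-\varepsilon,L+\varepsilon]$. Otherwise take $m$ such that this coordinate lies within $L$ of $2mL$. In both cases, with $S=(\ell,n,m)$, the set $I_S$ coincides near $z_\ell$ with the interior of $W_\ell$. Since $g_{S,j}=h_{S,j}$ in $(0,T)\times I_S$, we get $G_S=0$ in $\mathcal I_\ell\times\mathcal J_\ell$. It remains to prove
$$G_S(u,v)=c_S\,\big(U(t_\ell)F\big)(v-u\theta),\qquad c_S\ne0.\tag{3.7}$$

Write $\xi=N_j\theta_j+\sqrt{N_j}\,q$. Then $\lambda_j^{-1}F_j^{\varrho_j}=\int e^{iY\cdot q}\,d\kappa_j(q)$, where
$$\kappa_j=\lambda_j^{-1}\sum_\xi a^+_{j,\xi}e^{ip_j\cdot\xi}\delta_{q(\xi)}\longrightarrow(2\pi)^{-d}\widehat F\quad\text{in }\mathcal S'.$$
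Let $\psi\in\mathcal S$ be such that $\check\psi(\tau,\eta)=\int\psi\,e^{i(u\tau+v\cdot\eta)}du\,dv$ has compact support. The terms of $Z^S_{\varrho_j}g_{S,j}$ that come from $a_j^-$ have $u$-frequency at least $\sqrt{N_j}$. For large $j$ they therefore vanish against $\psi$. The other terms give
$$\big\langle\lambda_j^{-1}Z^S_{\varrho_j}g_{S,j},\psi\big\rangle=\langle\kappa_j,\chi_j\rangle,$$
where, with $q_{\rm tan}$ the projection of $q$ on $n^\perp$,
$$\chi_j(q)=\mathbf 1_{\xi\cdot n>0}\,\frac{N_j^{s_\ell}(\xi\cdot n)^{1-s_\ell}}{|\xi|}\,e^{-2\pi im\beta\operatorname{sgn}\xi_d}\,e^{it_{\ell,j}(\theta_j\cdot\xi-|\xi|)}\,\check\psi\Big(\frac{N_j-|\xi|}{\sqrt{N_j}},\,q_{\rm tan}\Big).$$

On the support of $\chi_j$ we have $q_{\rm tan}=O(1)$ and $|\xi|=N_j+O(\sqrt{N_j})$. Hence $(\xi\cdot n)^2-(N_j\theta_j\cdot n)^2=O(N_j^{3/2})$. Since $\xi\cdot n+N_j\theta_j\cdot n\ge cN_j$, also $q\cdot n=O(1)$. So the supports lie in a fixed ball.

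On any fixed ball and for large $j$, we have $\xi\cdot n>0$ and $m\operatorname{sgn}\xi_d=m\operatorname{sgn}\theta_d$. Moreover,
$$|\xi|=N_j+\sqrt{N_j}\,\theta_j\cdot q+\tfrac12\big(|q|^2-(\theta_j\cdot q)^2\big)+O(N_j^{-1/2}),$$
with the same bound for all derivatives of the remainder. Therefore, in $C_0^\infty$,
$$\chi_j\to c_S\,e^{-it_\ell(|q|^2-(\theta\cdot q)^2)/2}\,\check\psi(-\theta\cdot q,q_{\rm tan}),\qquad|c_S|=(\theta\cdot n)^{1-s_\ell}.$$
Passing to the limit in $\langle\kappa_j,\chi_j\rangle$ gives (3.7) tested against $\psi$. Such functions $\psi$ are dense in $\mathcal S$, and the theorem is proved. ∎

## 4 Observability inequality

We begin with an explicit inequality. Its proof adapts Komornik's multiplier argument [15] to the coordinates $z$. Let
$$H(x)=\Big(x_1-\tfrac{L_1}2,\dots,x_{d-1}-\tfrac{L_{d-1}}2,\ Lx_d\Big),\qquad T_*=\Big(\sum_{i<d}L_i^2+4L^2\Big)^{1/2}.$$

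**Theorem 4.1.** *For $\alpha\in[0,2)$, every finite energy solution of (1.1) satisfies*
$$(T-T_*)E\le\frac12\int_0^T\!\!\int_{\partial\Omega\setminus\Gamma_0}|\partial_{\nu_A}y|^2\,H\cdot\nu\,dS\,dt.$$

*Proof.* It suffices to treat real finite sums (2.3). Put $D=\operatorname{div}H$, $c=(D-1)/2$ and $\mathcal My=H\cdot\nabla y+cy$. Multiply (1.1) by $\mathcal My$ and integrate over $\{x_d>\delta\}\times(0,T)$.

By (2.1), the pair $(\Phi_k(\delta),\delta^\alpha\Phi_k'(\delta))$ is $(O(\delta^{1-\alpha}),O(1))$ if $\alpha<1$, and $(O(1),O(\delta))$ if $\alpha\ge1$. So the terms on $x_d=\delta$ vanish as $\delta\to0$. Using $L(1-\alpha/2)=1$, we obtain
$$\Big[\int_\Omega\partial_ty\,\mathcal My\,dx\Big]_0^T+TE=\frac12\int_0^T\!\!\int_{\partial\Omega\setminus\Gamma_0}|\partial_{\nu_A}y|^2\,H\cdot\nu\,dS\,dt.$$
Next,
$$\|\mathcal My\|^2=\|H\cdot\nabla y\|^2+c(c-D)\|y\|^2\le\frac{T_*^2}4\int_\Omega A\nabla y\cdot\nabla y\,dx.$$
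Hence $|\int\partial_ty\,\mathcal My|\le T_*E/2$ at each of the two times $0$ and $T$. ∎

This inequality gives nothing at $T=T_*$. We turn to the general case.

Apply (G) to the rays parallel to $e_1$. For almost every chord of $\Omega$ in that direction,
$$\begin{gathered}\text{both endpoints lie in }\Gamma\text{ and }T\ge L_1,\\\text{or one endpoint lies in }\Gamma\text{ and }T\ge2L_1.\end{gathered}\tag{4.1}$$

**Lemma 4.2.** *Assume (G). If $\mathcal N(y)=0$, then $y=0$.*

*Proof.* Write $z=(z_1,\hat z)$, and suppose that $\{0\}\times\{|\hat z-h|\le\delta\}\subset\Gamma$. Both Cauchy data of $y$ vanish there. So the extension of $y$ by zero solves the equation in
$$X=(0,T)\times(-1,L_1)\times\{|\hat z-h|<\delta\},$$
where the coefficients are analytic. For $\eta>0$, all level surfaces of
$$\varphi=z_1+\sqrt{(t-T/2)^2+\eta^2}+L_1|\hat z-h|^2/\delta^2$$
are noncharacteristic, since $|\partial_t\varphi|<1=\partial_{z_1}\varphi$.

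Holmgren's theorem [12, Theorem 8.6.5] says that a distribution solution of an equation with analytic coefficients, vanishing on one side of a noncharacteristic surface, vanishes near that surface. Hence $\varphi$ has no minimum on the support of $y$ in $X$. For $c<\min(T/2,L_1)$, the set $\{z_1\ge0,\ \varphi\le c\}$ is compact in $X$, so it misses that support.

Thus $y=0$ near $(T/2,z_1,h)$ for $0<z_1<\min(T/2,L_1)$. The same argument applies from the opposite face. By (4.1), $y$ and $\partial_ty$ vanish almost everywhere at time $T/2$. ∎

The next lemma treats the modes with bounded index $k$, for which the approximation in Lemma 2.1 is not accurate. Let $P_k$ be the projection onto the coefficients whose last index is at most $k$.

**Lemma 4.3.** *Assume (G). If $\|a_j\|=1$, $a_j\rightharpoonup0$ and $\mathcal N(y_j)\to0$, then $P_ka_j\to0$ for every $k$.*

*Proof.* It suffices to treat a subsequence along which $\|P_ka_j\|^2\to M_k$ for every $k$. Then $M_k$ increases to some $M_\infty\le1$. Let $\langle\cdot,\cdot\rangle_{\rm lat}$ be the bounded nonnegative form given by the lateral part of $\mathcal N^2$.

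*Step 1.* For $k'>k$, write
$$\|P_ka_j\|^2_{\rm lat}=\langle a_j,P_ka_j\rangle_{\rm lat}-\langle(P_{k'}-P_k)a_j,P_ka_j\rangle_{\rm lat}-\langle(1-P_{k'})a_j,P_ka_j\rangle_{\rm lat}.$$
The first term tends to zero. The upper limit of the modulus of the second is at most $C(M_\infty-M_k)^{1/2}$.

By (2.8), the third is bounded by $C\max_J\|(1-P_{k'})\mathbf 1_JP_k\|$, where the projections now act on $L^2(0,L)$ in the basis $(\phi_l)$. This norm tends to zero as $k'\to\infty$, because $P_k$ has finite rank. Therefore
$$\limsup_j\|P_ka_j\|^2_{\rm lat}\le C(M_\infty-M_k)^{1/2}.\tag{4.2}$$

*Step 2.* Let $\Gamma(x_d)\subset\partial\Omega'$ be the section of $\Gamma$ at height $x_d$. For almost every $x_d$, Dirichlet solutions of $\partial_{tt}u-\Delta_{x'}u=f$ in $\Omega'$ satisfy
$$\|\partial_tu(0)\|^2+\|\nabla_{x'}u(0)\|^2\le C\Big(\|\partial_\nu u\|^2_{L^2(\Gamma(x_d)\times(0,T))}+\|f\|^2_{L^2}\Big),\tag{4.3}$$
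with $C$ independent of $x_d$. Indeed, Duhamel's formula and the trace bound reduce this to $f=0$. For $d=2$, it then follows from (4.1) and d'Alembert's formula.

For $d\ge3$, use the computation of Theorem 4.1 in $\Omega'$ with $H=x'-x^0$. Here $x_i^0=L_i/2$ if $r_i=1$, and $x^0_i$ is the coordinate of the unobserved face if $r_i=2$. This requires $T>(\sum_{i<d}r_i^2L_i^2)^{1/2}$, which holds by (2.2).

Let $u_j$ be the solution of (1.1) with coefficients $P_ka_j$. Since $a_j\rightharpoonup0$, we have $u_j\to0$ in $C([0,T];L^2(\Omega))$. As $k$ is fixed, the same is true of $x_d^{\alpha/2}\partial_{x_d}u_j$ and of $f_j=\partial_{x_d}(x_d^\alpha\partial_{x_d}u_j)$. Integrating (4.3) in $x_d$ and using (4.2), we get
$$M_k\le C(M_\infty-M_k)^{1/2},$$
with $C$ independent of $k$. Letting $k\to\infty$ gives $M_\infty=0$. ∎

The following is a form of the F. and M. Riesz uniqueness principle; see [10].

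**Lemma 4.4.** *Let $f\in\mathcal S'(\mathbb R^{d-1})$, $\tau\ne0$ and $e\cdot e'\ne0$. If $f$ vanishes in a half-space with normal $e$, and $e^{i\tau\Delta/2}f$ vanishes in a half-space with normal $e'$, then $f=0$.*

*Proof.* Put $f_1=e^{i|x|^2/2\tau}f$. Since $e^{i\tau\Delta/2}f=c\,e^{i|x|^2/2\tau}\widehat{f_1}(x/\tau)$, the distributions $f_1$ and $\widehat{f_1}$ vanish in half-spaces with normals parallel to $e$ and $e'$. For $\chi_1,\chi_2\in C_0^\infty$, the Schwartz function $f_2=(f_1*\chi_1)\widehat{\chi_2}$ has the same two properties.

For each $\xi$, the function $r\mapsto\widehat{f_2}(\xi+re)$ extends holomorphically to a half-plane, continuously up to the real axis. It vanishes on a real half-line because $e\cdot e'\ne0$. By Schwarz reflection it is zero. So $f_2=0$ for all $\chi_1,\chi_2$, and $f=0$. ∎

**Lemma 4.5.** *Assume (G). Every sequence satisfying (3.1) has $\|a_j\|\to0$.*

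*Proof.* Suppose not. Complex conjugation exchanges the two signs in (2.3) and preserves $\mathcal N$. So we may assume $\inf\|a_j^+\|>0$ and apply Theorem 3.2. Since $F\ne0$, no $O_\ell$ equals $\mathbb R^d$.

*Step 1.* We choose a family $\mathcal L$ of crossed hyperplanes such that
$$p'+[0,T]\theta'\ \text{ meets }\bigcup_{\ell\in\mathcal L}W_\ell\quad\text{for all }(p',\theta')\text{ near }(p,\theta),\ |\theta'|=1.\tag{4.4}$$
If no component of $\theta$ vanishes, let $\mathcal L$ consist of all crossed hyperplanes. The other grid hyperplanes are at positive distance from $p+[0,T]\theta$, so (4.4) follows from (G).

Suppose some component of $\theta$ vanishes. Then $\Gamma$ is not a union of faces. Otherwise no hyperplane contained in $\widetilde\Gamma$ could be crossed at a time in $(0,T)$, since it would have $O_\ell=\mathbb R^d$. We would get $T|\theta_i|\le r_iL_i$ for all $i$, strictly for one $i$, and hence $T<T(\Gamma)$.

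So $d=2$ and $\theta$ is parallel to an axis. Let $\mathcal L$ consist of the grid lines perpendicular to $\theta$ that lie in the open strip $\Sigma=\{0<(z-p)\cdot\theta<T\}$. If (4.4) fails, there are lines arbitrarily close to $p+\mathbb R\theta$ that miss all $W_\ell$, $\ell\in\mathcal L$. There are two cases.

- If $p+\mathbb R\theta$ is not a grid line, tilt such a line slightly so that it is not parallel to $\theta$. It still misses these closed sets, and within $\Sigma$ it meets no other grid line.
- If $p+\mathbb R\theta$ is a grid line, the points $z_\ell$ are vertices and are not interior to $W_\ell$. By Remark 2.2 they lie outside $W_\ell$. Take a nearby, slightly tilted line that does not meet $p+\mathbb R\theta$ within $\Sigma$.

In both cases, the part of the tilted line inside $\Sigma$ misses $\widetilde\Gamma$ and is longer than $T$. This contradicts (G) and proves (4.4).

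*Step 2.* We claim that
$$\text{for all }Y\in\mathbb R^d\text{ and }\omega\in\theta^\perp,\text{ there is }\ell\in\mathcal L\text{ with }Y+t_\ell\omega\in\overline{O_\ell}.\tag{4.5}$$
Let $p_j'=p_j+Y/\sqrt{N_j}$, and let $\theta_j'$ be the unit vector in the direction of $\theta_j+\omega/\sqrt{N_j}$. The corresponding line meets $\ell\in\mathcal L$ at a time $t_{\ell,j}+u_j/\sqrt{N_j}$ and a point $z_{\ell,j}+v_j/\sqrt{N_j}$, where
$$v_j-u_j\theta_j'=Y+t_{\ell,j}\sqrt{N_j}\,(\theta_j'-\theta_j).$$
By transversality, $(u_j,v_j)$ converges to the solution $(u,v)$ of $v-u\theta=Y+t_\ell\omega$. By (4.4), for some $\ell$ and infinitely many $j$, this time lies in $[0,T]$ and this point lies in $W_\ell$. Then $u\in\overline{\mathcal I_\ell}$ and $v\in\overline{\mathcal J_\ell}$, which proves (4.5).

*Step 3.* For $\ell\in\mathcal L$, a nonempty $O_\ell$ is a half-space or, if $d=2$, an intersection of two half-planes. None of these half-spaces has its normal parallel to $\theta$. Indeed, an endpoint of $\mathcal J_\ell$ gives a boundary parallel to $\theta$. An endpoint of $\mathcal I_\ell$ gives a boundary parallel to $\ell$. By the choice of $\mathcal L$, the latter occurs only when no component of $\theta$ vanishes.

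Call $O_\ell$ *large* if there is $e_\ell\in\theta^\perp\setminus\{0\}$ such that, for every $R>0$, the set $O_\ell$ contains $\{|Y\cdot\theta|<R,\ Y\cdot e_\ell>c_R\}$ for some $c_R$. Each of the above half-spaces is large, with $e_\ell$ the projection of its inner normal. An intersection of two half-planes is either large, or its closure meets every line perpendicular to $\theta$ in a bounded set.

Next, for any $t_0$, the sets $\overline{O_\ell}$ with $t_\ell=t_0$ do not cover $\mathbb R^d$. This is clear if there is at most one such $\ell$. If there are several, they pass through one point, so no $\mathcal J_\ell$ is a half-line. The nonempty $O_\ell$ are then half-spaces with mutually orthogonal normals, and their closures do not cover.

Suppose that all large sets have the same time $t_0$, where $t_0$ is arbitrary if there are none. Choose $Y_0$ outside every $\overline{O_\ell}$ with $t_\ell=t_0$, and put $Y=Y_0-t_0\omega$. Then $Y+t_\ell\omega=Y_0+(t_\ell-t_0)\omega$ lies outside $\overline{O_\ell}$ for all $\ell\in\mathcal L$ when $|\omega|$ is large. This contradicts (4.5). Hence there are two large sets $O_\ell,O_{\ell'}$ with $t_\ell\ne t_{\ell'}$.

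*Step 4.* We have $e_\ell\cdot e_{\ell'}\ne0$. For $d=2$, this holds because $\theta^\perp$ is a line. For $d\ge3$, the product is $\pm(\delta_{ii'}-\theta_i\theta_{i'})$ for some $i,i'$, and all components of $\theta$ are nonzero.

Pair $U(t_\ell)F$ with an arbitrary test function of the variable $Y\cdot\theta$. This operation commutes with $U(t)$. It gives a tempered distribution on $\theta^\perp$ to which Lemma 4.4 applies, with $\tau=t_{\ell'}-t_\ell$. So all these pairings vanish, and $F=0$. This is a contradiction. ∎

The converse uses the classical idea of concentrating solutions along a ray [19].

**Lemma 4.6.** *Suppose (G) fails. For every $\eta>0$ there are solutions $y_j$ with $E=1$ and $\limsup\mathcal N(y_j)\le C\eta$, where $C$ does not depend on $\eta$. If $s>0$, they also satisfy $\gamma y_j\to0$ in $L^2(\Gamma_0\times(0,T))$.*

*Proof.* The set $\widetilde\Gamma$ is closed, periodic and invariant under changes of sign. So there are $p$, $\delta>0$ and a unit vector $\theta$ with positive components such that
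$$\operatorname{dist}(p+t\theta,\widetilde\Gamma)>\delta\quad\text{for }-\delta\le t\le T+\delta.$$
Approximate uniformly a periodic bump function supported within $\delta$ of $p$, modulo the periods. This gives a trigonometric polynomial $P(z)=\sum_lc_l\exp(i\pi\sum_il_iz_i/L_i)$ with $\sum|c_l|^2=1$ and
$$|P(z-t\theta)|\le\eta\quad\text{for }z\in\widetilde\Gamma,\ -\delta\le t\le T+\delta.\tag{4.6}$$

Choose $\xi^j\in\Lambda_+$ with $N_j=|\xi^j|\to\infty$ and $\xi^j/N_j\to\theta$. Let $\xi^{j,l}$ be obtained by adding $l$ to the indices $(n_1,\dots,n_{d-1},k)$ of $\xi^j$. Put $a^+_{j,\xi^{j,l}}=c_l$, and let all other coefficients in (2.3) be zero. Then $E=1$. By Lemma 2.1,
$$\xi^{j,l}-\xi^j\to(\pi l_i/L_i)_i,\qquad|\xi^{j,l}|-N_j\to\theta\cdot(\pi l_i/L_i)_i.$$

Write the sines as exponentials and use Lemma 2.1 again. On the face contained in $\ell$, consider the observed trace, with the factor $x_d^{\alpha/4}$ if $\ell$ is lateral. Up to a remainder, it is a linear combination of the functions
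$$N_j^{-s_\ell}e^{i(\xi^j\cdot\iota z-N_jt)}P(\iota z-t\theta),$$
where $\iota$ runs over the sign changes of the tangential variables. The coefficients are bounded independently of $P$ and $j$. On the nondegenerate faces, the remainder tends to zero in $L^2$. On $\Gamma_0$ it is $N_j^{-s}e^{-iN_jt}R_j$, where $R_j$ and all its time derivatives tend to zero locally uniformly.

For $\psi\in C_0^\infty(\mathbb R)$, Peetre's inequality and dominated convergence show that $N^{-s}\|e^{-iNt}\psi\|_{H^s}$ is at most $C\|\psi\|_{H^{|s|}}$ and tends to $\|\psi\|_{L^2}$. Insert a cutoff equal to $1$ on $[0,T]$ and supported in $[-\delta,T+\delta]$. Then (4.6) gives $\limsup\mathcal N(y_j)\le C\eta$. Finally, $\|\gamma y_j\|_{L^2}=O(N_j^{-s})$. ∎

**Theorem 4.7.** *Let $\alpha\in[0,2)$, $d\ge2$ and $T>0$, and let $\Gamma$ satisfy (H). The following are equivalent:*

1. *The observability inequality (1.2) holds.*
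2. *Every ray meets $\overline\Gamma$ at some time in $[0,T]$.*
3. *$T\ge T(\Gamma)$.*

*In that case $C^{-1}E\le\mathcal N(y)^2\le CE$. For a union of faces, $T(\Gamma)$ is given by (2.2).*

*Proof.* The equivalence of 2 and 3, and the upper bound, were proved in Section 2. Lemma 4.6 shows that 1 implies 2.

Assume 2, and suppose that (1.2) fails. Then there are solutions with $\|a_j\|=1$ and $\mathcal N(y_j)\to0$. Since $\mathcal N$ is a continuous seminorm, every weak limit point has zero observation. Lemma 4.2 gives $a_j\rightharpoonup0$.

By Lemma 4.3, $P_{k_j}a_j\to0$ if $k_j\to\infty$ slowly enough. The sequence $(1-P_{k_j})a_j$ then satisfies (3.1), and its norm tends to $1$. This contradicts Lemma 4.5. ∎

We finally return to the setting of [24], which is $d=2$, $L_1=2$ after a translation.

**Corollary 4.8.** *Let $\Omega=(-1,1)\times(0,1)$ and $0<\alpha<1$, and let $\Gamma$ be a finite union of open boundary segments. The inequality*
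$$E\le C\int_0^T\!\!\int_\Gamma|\partial_{\nu_A}y|^2\,dS\,dt$$
*holds for all finite energy solutions if and only if $T\ge T(\Gamma\setminus\Gamma_0)$. When $\Gamma$ consists of the three nondegenerate sides, and now for every $\alpha\in[0,2)$, it holds if and only if*
$$T\ge2\sqrt{1+\frac4{(2-\alpha)^2}}.$$

*Proof.* Sufficiency in the first statement is Theorem 4.7 for $\Gamma\setminus\Gamma_0$. For necessity, apply Lemma 4.6 to $\Gamma\setminus\Gamma_0$, and note that $s=\alpha/(4-2\alpha)>0$. The second statement is Theorem 4.7 with $r_1=1$ and $r_2=2$ in (2.2). ∎

**Remark 4.9.** If $\Gamma$ satisfies (H) and does not meet $\Gamma_0$, the usual duality [17] turns Theorem 4.7 into a control result. Exact controllability in $L^2(\Omega)\times H_0^1(\Omega;w)'$, by Dirichlet controls in $L^2(\Gamma\times(0,T))$, holds precisely for $T\ge T(\Gamma)$. The constant in Theorem 4.7 comes from a contradiction argument and is not explicit.

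**Remark 4.10.** Observability can hold even though some ray never meets $\Gamma$ itself; compare [11] for such phenomena on closed manifolds. In the rectangle of Corollary 4.8, let $\Gamma$ consist of the top side, $\{-1\}\times(0,h)$ and $\{1\}\times(h,1)$, where $0<h<1$. The horizontal ray at height $h$ never meets $\Gamma$.

A ray avoiding $\overline\Gamma$ must cross the level $h$ between consecutive lateral reflections. It can do so at most twice without touching the top. So it has at most three lateral reflections, and $T(\Gamma)\le2\sqrt{16+L^2}<\infty$.

## References

[1] F. Alabau-Boussouira, P. Cannarsa and G. Leugering, Control and stabilization of degenerate wave equations, *SIAM J. Control Optim.* 55 (2017), 2052–2087.

[2] C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, *SIAM J. Control Optim.* 30 (1992), 1024–1065.

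[3] N. Burq and P. Gérard, Stabilisation of wave equations on the torus with rough dampings, *Pure Appl. Anal.* 2 (2020), 627–658.

[4] P. Cannarsa, P. Martinez and C. Urbani, Bilinear control of a degenerate hyperbolic equation, *SIAM J. Math. Anal.* 55 (2023).

[5] P. Cannarsa, P. Martinez and J. Vancostenoble, The cost of controlling strongly degenerate parabolic equations, *ESAIM Control Optim. Calc. Var.* 26 (2020), Paper 2.

[6] A. Córdoba and C. Fefferman, Wave packets and Fourier integral operators, *Comm. Partial Differential Equations* 3 (1978), 979–1005.

[7] M. V. de Hoop, A. Kykkänen and E. Trélat, Boundary observability for gas giant metrics, arXiv:2605.11620.

[8] A. Enciso, A. Shao and B. Vergara, Carleman estimates with sharp weights and boundary observability for wave operators with critically singular potentials, *J. Eur. Math. Soc.* 23 (2021), 3459–3495.

[9] M. Gueye, Exact boundary controllability of 1-D parabolic and hyperbolic degenerate equations, *SIAM J. Control Optim.* 52 (2014), 2037–2054.

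[10] V. Havin and B. Jöricke, *The Uncertainty Principle in Harmonic Analysis*, Springer, 1994.

[11] E. Humbert, Y. Privat and E. Trélat, Observability properties of the homogeneous wave equation on a closed manifold, *Comm. Partial Differential Equations* 44 (2019), 749–772.

[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[13] A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, *Math. Z.* 41 (1936), 367–379.

[14] V. K. Jena and A. Shao, Observability for wave equations with critically singular potentials, arXiv:2608.28132.

[15] V. Komornik, *Exact Controllability and Stabilization: The Multiplier Method*, Wiley–Masson, 1994.

[16] O. Kovrijkine, Some results related to the Logvinenko–Sereda theorem, *Proc. Amer. Math. Soc.* 129 (2001), 3037–3047.

[17] J.-L. Lions, Exact controllability, stabilization and perturbations for distributed systems, *SIAM Rev.* 30 (1988), 1–68.

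[18] H. L. Montgomery and R. C. Vaughan, Hilbert's inequality, *J. London Math. Soc.* (2) 8 (1974), 73–82.

[19] J. Ralston, Solutions of the wave equation with localized energy, *Comm. Pure Appl. Math.* 22 (1969), 807–823.

[20] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.

[21] L. Wei, Sharp observation time for wave equations with an inverse-square boundary potential, arXiv:2610.39475.

[22] D.-H. Yang, M. Gu and Y. Zhou, Nonhomogeneous Dirichlet problems and boundary control for a two-dimensional degenerate wave equation, arXiv:2612.21659.

[23] D.-H. Yang and J. Zhong, Hidden boundary trace regularity and an observability estimate with interior remainder for boundary-degenerate hyperbolic equations, arXiv:2605.01254.

[24] D.-H. Yang and Y. Zhou, Shape design for degenerate hyperbolic equation with degenerate boundary and its application to observability, arXiv:2608.12754.
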